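\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\PJ}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\title{Critical error tolerances for the extragradient method\\ with feasible inexact projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a relative error the two inexact extragradient methods of D\'iaz Mill\'an, Ferreira and Ugon can tolerate. For the method with constant step size, convergence was known under a summability condition on the tolerances. We remove this condition and show that a fixed tolerance $\gamma$ admits a step size that guarantees convergence if and only if $\gamma<1/4$. For an $L$-Lipschitz operator, the critical step size is exactly $(\sqrt{(1-2\gamma)(1-4\gamma)}-2\gamma)/L$ when $0<\gamma\le 3/20$, and it is of exact order $(1-4\gamma)^2/L$ in the remaining range. For the method with line search, convergence is guaranteed if and only if $\gamma\le 1-1/\sqrt2$, whatever the parameters of the search. The necessity statements are proved by constructing periodic orbits on polytopes.
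\end{abstract}

\section{Introduction}

Let $\C\subset\R^n$ be nonempty, closed and convex, and let $F:\R^n\to\R^n$. The variational inequality problem VIP$(F,\C)$ asks for a point $x^*\in\C$ with
\begin{equation}\label{eq:vip}
\ip{F(x^*)}{x-x^*}\ge 0\qquad\forall x\in\C .
\end{equation}
Its solution set is written $\C^*$. Constrained minimization, saddle point problems and complementarity problems all lead to \eqref{eq:vip}; see \cite{FP}.

Korpelevich's extragradient method \cite{Kor} solves \eqref{eq:vip} for Lipschitz operators under weak monotonicity assumptions, and the line search variant of Iusem and Svaiter \cite{IS} needs only continuity. Both project twice onto $\C$ per iteration. To lower this cost, D\'iaz Mill\'an, Ferreira and Ugon \cite{DFU} replace the projection of a vector $v$ at iteration $k$ by any $w\in\C$ such that
\[
\ip{v-w}{z-w}\le\gamma_k\|w-x^k\|^2\qquad\forall z\in\C ,
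\]
a test that can be checked by one linear minimization over $\C$. For operators that are pseudo-monotone with respect to $\C^*$, they prove that the method with constant step size $\alpha$ converges if $F$ is $L$-Lipschitz and
\begin{equation}\label{eq:old}
\gamma_k<\bar\gamma<\tfrac12,\qquad \alpha L<\sqrt{1-2\bar\gamma},\qquad \sum_k\gamma_k\|F(x^k)\|^2<+\infty .
\end{equation}
They also prove that the method with line search converges if $\gamma_k<\bar\gamma<\min\{1-\rho,\,2-\sqrt3\}$, where $\rho$ is the Armijo parameter. Unless $F$ vanishes at the limit, \eqref{eq:old} forces $\sum_k\gamma_k<+\infty$. A summability condition of the same kind is used for gradient projection in \cite{AFP}.

Fixed relative tolerances are familiar from the hybrid proximal extragradient method \cite{SS,MS}, whose analysis shows that every step reduces the distance to every solution. Such an argument gives a sufficient condition, but it does not tell where convergence actually fails. Recent work on avoiding projections in \eqref{eq:vip}, such as \cite{BEG,DM,Hough}, concerns other iterations. To our knowledge, the tolerances that the methods of \cite{DFU} can bear have not been determined.

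Our aim is to determine them, for the same iterations and the same class of problems. For the constant step size we prove (Theorem~\ref{th:main}) that the iterates converge to a solution with a \emph{fixed} tolerance $\gamma$ whenever
\begin{equation}\label{eq:new}
0\le\gamma<\tfrac14,\qquad 0<\alpha L<\max\Big\{\ell_0(\gamma),\ \tfrac14(1-4\gamma)^2\Big\},
\end{equation}
where
\[
\ell_0(\gamma):=\sqrt{(1-2\gamma)(1-4\gamma)}-2\gamma .
\]
Additional summable errors are allowed. As a result, the case $\gamma=0$ already contains the theorem of \cite{DFU} and extends it to all $\alpha<1/L$. Condition \eqref{eq:new} is sharp in the following sense (Theorem~\ref{th:sharp}). If $\ell^*(\gamma)$ denotes the critical value of $\alpha L$, then
\[
\begin{array}{cl}
\ell^*(\gamma)=\ell_0(\gamma) & \text{for } 0<\gamma\le 3/20,\\[2pt]
\tfrac14(1-4\gamma)^2\le\ell^*(\gamma)\le 2(1-4\gamma)^2 & \text{for } 3/20\le\gamma<1/4,\\[2pt]
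\ell^*(\gamma)=0 & \text{for } \gamma\ge 1/4 .
\end{array}
\]
For $\gamma>1/4$ the method can cycle with arbitrarily small $\alpha L$ even when $F$ is affine and monotone. For the method with line search we show that the exact condition is $\gamma\le1-1/\sqrt2$, independently of $\rho$ (Theorems~\ref{th:ls} and~\ref{th:lssharp}).

The bound $\ell_0$ comes from a one-step estimate of the classical kind, and it vanishes at $\gamma=(3-\sqrt5)/4\approx0.191$. To reach $1/4$ we test the first projection against an average of \emph{future} iterates and the second against an average of \emph{past} iterates. This device is in the spirit of the noncausal multipliers of Zames and Falb \cite{ZF}; see \cite{LRP} for multipliers in the analysis of algorithms. Cycles have been used to disprove convergence of other iterations in \cite{GDT,SC}, and cycles on regular polygons in \cite{GTD}.

Section~\ref{sec:prelim} fixes the assumptions and proves two auxiliary lemmas, and Section~\ref{sec:proj} deals with inexact projections. The methods with constant step size and with line search are analyzed in Sections~\ref{sec:const} and~\ref{sec:ls}. Section~\ref{sec:sharp} contains the periodic orbits, and Section~\ref{sec:concl} lists what remains open.

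\section{Preliminaries}\label{sec:prelim}

The Euclidean projection onto $\C$ is denoted by $\PJ_\C$, the vector of ones by $\mathbf 1$, and the coordinate vectors by $e_j$. We use the following assumptions, which are those of \cite{DFU}.
\begin{enumerate}
\item[(A1)] $F$ is continuous on $\C$ and pseudo-monotone with respect to $\C^*$, that is, $\C^*\ne\varnothing$ and $\ip{F(x)}{x-x^*}\ge0$ for all $x\in\C$ and $x^*\in\C^*$.
\item[(A2)] $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\C$, where $L>0$.
\end{enumerate}
A continuous monotone operator on a compact $\C$ satisfies (A1). Another sufficient condition will be used in the examples.

\begin{lemma}\label{le:zero}
Suppose that $F$ is continuous, $0\in\C$, $F(0)=0$ and $\ip{F(x)}{x}>0$ for $x\in\C\setminus\{0\}$. Then $\C^*=\{0\}$ and {\rm(A1)} holds.
\end{lemma}
\begin{proof}
Clearly $0\in\C^*$. Any other $x\in\C$ has $\ip{F(x)}{0-x}<0$, so it is not a solution.
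\end{proof}

For an interval of integers $I=\{M,\dots,N\}$ and vectors $(w^k)_{k\in I}$, put $\|w\|_I:=(\sum_{k\in I}\|w^k\|^2)^{1/2}$. The next lemma describes the averages of future and past iterates mentioned above.

\begin{lemma}\label{le:avg}
Let $x^M,\dots,x^{N+1}\in\C$, $b^k:=x^{k+1}-x^k$, $\lambda\in(0,1)$ and $\tau:=1-\lambda$. For $k\in I$ set
\[
u^k:=\lambda\sum_{j=k}^N\tau^{j-k}b^j,\qquad v^k:=\lambda\sum_{j=M}^k\tau^{k-j}b^j .
\]
Then:
\begin{enumerate}
\item[(i)] $x^k+u^k/\lambda\in\C$ and $x^{k+1}-v^k/\lambda\in\C$ for all $k\in I$;
\item[(ii)] $W:=\sum_{k\in I}\ip{b^k}{u^k}=\sum_{k\in I}\ip{b^k}{v^k}$ satisfies $\|u\|_I^2\le W\le\|b\|_I^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $u^{N+1}=v^{M-1}=0$ we have $u^k=\lambda b^k+\tau u^{k+1}$ and $v^k=\lambda b^k+\tau v^{k-1}$. Hence
\[
x^k+\frac{u^k}\lambda=\lambda x^{k+1}+\tau\Big(x^{k+1}+\frac{u^{k+1}}\lambda\Big),\qquad
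x^{k+1}-\frac{v^k}\lambda=\lambda x^{k}+\tau\Big(x^{k}-\frac{v^{k-1}}\lambda\Big),
\]
and (i) follows by backward and forward induction. The two sums in (ii) agree after exchanging the order of summation. Moreover,
$\lambda W=\|u\|_I^2-\tau\sum_{k\in I}\ip{u^{k+1}}{u^k}\ge\lambda\|u\|_I^2$.
Since $W\le\|b\|_I\|u\|_I$, we get $\|u\|_I\le\|b\|_I$ and then $W\le\|b\|_I^2$.
\end{proof}

\section{Feasible inexact projection}\label{sec:proj}

We work with the inexact projection of \cite{DFU}, to which we add an absolute error.

\begin{definition}\label{def:proj}
For $\gamma,\epsilon\ge0$, $u\in\C$ and $v\in\R^n$, let
\begin{equation}\label{eq:proj}
\PJ^{\gamma,\epsilon}_\C(u,v):=\big\{w\in\C:\ \ip{v-w}{z-w}\le\gamma\|w-u\|^2+\epsilon\quad\forall z\in\C\big\},
\end{equation}
and let $\PJ^{\gamma}_\C:=\PJ^{\gamma,0}_\C$.
\end{definition}

\begin{remark}\label{rem:proj}
The set \eqref{eq:proj} contains $\PJ_\C(v)$ and grows with $\gamma$. Thus a convergence result for a fixed tolerance $\gamma$ covers all variable tolerances $\gamma_k\le\gamma$. If $\C$ is the convex hull of a set $V$, it suffices to check \eqref{eq:proj} for $z\in V$.
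\end{remark}

The following properties are essentially contained in \cite[Section 3]{DFU}.

\begin{lemma}\label{le:proj}
Let $0\le\gamma<1$ and $w\in\PJ^{\gamma,\epsilon}_\C(u,v)$. Then:
\begin{enumerate}
\item[(i)] $\ip{v-u}{w-u}\ge(1-\gamma)\|w-u\|^2-\epsilon$;
\item[(ii)] $\|w-u\|\le\|v-u\|/(1-\gamma)$ if $\epsilon=0$;
\item[(iii)] $\|w-\PJ_\C(v)\|^2\le\gamma\|w-u\|^2+\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Taking $z=u$ in \eqref{eq:proj} gives (i), and (ii) follows by the Cauchy--Schwarz inequality. For (iii), take $z=\PJ_\C(v)$ and add $\ip{v-\PJ_\C(v)}{w-\PJ_\C(v)}\le0$.
\end{proof}

\section{The inexact method with constant step size}\label{sec:const}

Throughout this section we assume (A1) and (A2).

\begin{algo}\label{alg:const}
Choose $\alpha>0$, $\gamma\ge0$, a summable sequence $\epsilon_k\ge0$ and $x^1\in\C$. For $k=1,2,\dots$, take any
\[
y^k\in\PJ_\C^{\gamma,\epsilon_k}\big(x^k,\,x^k-\alpha F(x^k)\big),\qquad
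x^{k+1}\in\PJ_\C^{\gamma,\epsilon_k}\big(x^k,\,x^k-\alpha F(y^k)\big).
\]
\end{algo}

With $\epsilon_k\equiv0$ this is the iteration of \cite[Algorithm 1]{DFU}, without the summability requirement. We omit stopping tests and study the infinite sequence.

\begin{remark}\label{rem:contains}
Consider a sequence generated as in \cite{DFU}, with $\gamma_k<1/2$ and $\sum_k\gamma_k\|F(x^k)\|^2<+\infty$. Lemma~\ref{le:proj}(ii) gives $\|y^k-x^k\|\le2\alpha\|F(x^k)\|$ and
$\|x^{k+1}-x^k\|\le2\alpha\|F(y^k)\|\le2\alpha(1+2\alpha L)\|F(x^k)\|$.
Hence it is also generated by Algorithm~\ref{alg:const} with $\gamma=0$ and $\epsilon_k=4\alpha^2(1+2\alpha L)^2\gamma_k\|F(x^k)\|^2$. For $\gamma=0$, condition \eqref{eq:new} reads $\alpha L<1$, which is weaker than the step size condition in \eqref{eq:old}.
\end{remark}

\subsection{Convergence analysis}

We write $\ell:=\alpha L$ and
\[
a^k:=y^k-x^k,\quad b^k:=x^{k+1}-x^k,\quad f^k:=\alpha F(x^k),\quad g^k:=\alpha F(y^k),\quad d_k:=\|a^k\|^2+\|b^k\|^2 .
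\]
The two inclusions in Algorithm~\ref{alg:const} say that, for all $z\in\C$,
\begin{align}
0&\le\ip{f^k+a^k}{z-y^k}+\gamma\|a^k\|^2+\epsilon_k,\label{eq:P1}\\
0&\le\ip{g^k+b^k}{z-x^{k+1}}+\gamma\|b^k\|^2+\epsilon_k.\label{eq:P2}
\end{align}
Since $2\ip{b^k}{z-x^{k+1}}=\|x^k-z\|^2-\|x^{k+1}-z\|^2-\|b^k\|^2$, inequality \eqref{eq:P2} is equivalent to
\begin{equation}\label{eq:basic}
\tfrac12\|x^{k+1}-z\|^2+\ip{g^k}{y^k-z}\le\tfrac12\|x^k-z\|^2+E_k+\epsilon_k,
\end{equation}
where
\[
E_k:=\ip{g^k}{a^k-b^k}-(\tfrac12-\gamma)\|b^k\|^2
\]
does not depend on $z$. Our task is to bound sums of the $E_k$. The first bound uses one iteration at a time.

\begin{lemma}\label{le:one}
If $\gamma<1/4$ and $\ell<\ell_0(\gamma)$, there is $c>0$ such that $E_k\le-c\,d_k+\epsilon_k$ for all $k$.
\end{lemma}
\begin{proof}
Put $w:=b^k-a^k$. Adding \eqref{eq:P1} with $z=x^{k+1}$ to $E_k$, we obtain
\[
E_k\le\ip{f^k-g^k}{w}+\ip{a^k}{w}+\gamma\|a^k\|^2-(\tfrac12-\gamma)\|a^k+w\|^2+\epsilon_k .
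\]
As $\|f^k-g^k\|\le\ell\|a^k\|$, it follows that
\[
E_k\le-\tfrac12\Big[(1-4\gamma)\|a^k\|^2-2(\ell+2\gamma)\|a^k\|\|w\|+(1-2\gamma)\|w\|^2\Big]+\epsilon_k .
\]
The form in brackets is positive definite because $(\ell+2\gamma)^2<(1-2\gamma)(1-4\gamma)$. Finally, $d_k\le3(\|a^k\|^2+\|w\|^2)$.
\end{proof}

When $\gamma$ is close to $1/4$, this argument fails for every step size. The next lemma, which is the main step of the analysis, bounds the sum directly.

\begin{lemma}\label{le:multi}
Let $\delta:=1-4\gamma\in(0,\frac14]$ and $\ell\le\delta^2/4$. There are $c,K>0$, depending only on $\gamma$, such that for all $1\le M\le N$
\begin{equation}\label{eq:sumE}
\sum_{k=M}^NE_k\le-c\sum_{k=M}^Nd_k+R_M+3\sum_{k=M}^N\epsilon_k,\qquad R_M:=|\ip{f^M}{a^M}|+K\|a^M\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $I=\{M,\dots,N\}$; sums without limits run over $k\in I$. Put $A:=\|a\|_I$ and $B:=\|b\|_I$, and use the notation of Lemma~\ref{le:avg} with $\lambda:=2\delta\le\frac12$. By item (i) of that lemma,
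\[
x^k+\tfrac12b^k+u^k=(\tfrac12-\lambda)x^k+\tfrac12x^{k+1}+\lambda(x^k+u^k/\lambda)\in\C .
\]
We insert this point in \eqref{eq:P1}. We also insert $x^{k+1}-v^k/\lambda$ in \eqref{eq:P2} and multiply by $\lambda/2$. This gives
\begin{align*}
0&\le\ip{f^k+a^k}{\tfrac12b^k+u^k-a^k}+\gamma\|a^k\|^2+\epsilon_k,\\
0&\le-\tfrac12\ip{g^k+b^k}{v^k}+\delta\gamma\|b^k\|^2+\delta\epsilon_k .
\end{align*}
Adding both to $E_k$ yields
\begin{equation}\label{eq:split}
E_k\le\Phi_k+\Psi_k+\tfrac54\epsilon_k,
\end{equation}
where
\begin{align*}
\Phi_k&:=\ip{a^k}{\tfrac12b^k+u^k}-\tfrac12\ip{b^k}{v^k}-(1-\gamma)\|a^k\|^2-(\tfrac12-\gamma-\delta\gamma)\|b^k\|^2,\\
\Psi_k&:=\ip{g^k-f^k}{a^k}+\ip{\tfrac12f^k-g^k}{b^k}+\ip{f^k}{u^k}-\tfrac12\ip{g^k}{v^k}.
\end{align*}

\emph{The terms without $F$.} Let $0<\mu\le1$. By Lemma~\ref{le:avg}(ii), $\|\frac12b+u\|_I^2\le\frac14B^2+2W$ and $W\le B^2$. Therefore
\[
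\sum\ip{a^k}{\tfrac12b^k+u^k}-\frac W2\le\mu A^2+\frac{B^2}{16\mu}+\Big(\frac1{2\mu}-\frac12\Big)W\le\mu A^2+\Big(\frac9{16\mu}-\frac12\Big)B^2 .
\]
Since $1-\gamma=(3+\delta)/4$ and $1-\gamma-\delta\gamma=(3+\delta^2)/4$, we get
\begin{equation}\label{eq:Phi}
\sum\Phi_k\le-\Big(\frac{3+\delta}4-\mu\Big)A^2-\Big(\frac{3+\delta^2}4-\frac9{16\mu}\Big)B^2 .
\end{equation}

\emph{The terms with $F$.} Define the convex combinations
\[
\bar f^k:=\tau^{k-M+1}f^M+\lambda\sum_{j=M}^k\tau^{k-j}f^j,\qquad
\bar g^k:=\tau^{N-k+1}g^k+\lambda\sum_{j=k}^N\tau^{j-k}g^j .
\]
Exchanging the order of summation, we have
\[
\sum\ip{f^k}{u^k}=\sum\ip{\bar f^k-\tau^{k-M+1}f^M}{b^k},\qquad
\sum\ip{g^k}{v^k}=\sum\ip{\bar g^k-\tau^{N-k+1}g^k}{b^k}.
\]
Hence $\sum\Psi_k=S_1+S_2$, with
\begin{align*}
S_1&:=\sum\Big[\ip{g^k-f^k}{a^k}+\ip{\bar f^k-g^k}{b^k}+\tfrac12\ip{f^k-\bar g^k}{b^k}\Big],\\
S_2&:=-\tau\ip{f^M}{u^M/\lambda}+\tfrac12\sum\tau^{N-k+1}\ip{g^k}{b^k}.
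\end{align*}
For $j\le k$ we have $\|f^j-g^k\|\le\ell(\|a^k\|+\sum_{i=j}^{k-1}\|b^i\|)$, and the indices $j\le i$ carry total weight $\tau^{k-i}$ in $\bar f^k$. For $j\ge k$ we have $\|g^j-f^k\|\le\ell(\|a^j\|+\sum_{i=k}^{j-1}\|b^i\|)$, and the indices $j>i$ carry weight at most $\tau^{i-k+1}$ in $\bar g^k$. Thus
\begin{align*}
\|\bar f^k-g^k\|&\le\ell\Big(\|a^k\|+\sum_{i=M}^{k-1}\tau^{k-i}\|b^i\|\Big),\\
\|\bar g^k-f^k\|&\le\ell\Big(\|a^k\|+\lambda\sum_{j=k}^N\tau^{j-k}\|a^j\|+\sum_{i=k}^{N-1}\tau^{i-k+1}\|b^i\|\Big).
\end{align*}
Young's inequality for convolutions gives $\|\bar f-g\|_I\le\ell(A+\frac\tau\lambda B)$ and $\|\bar g-f\|_I\le\ell(2A+\frac\tau\lambda B)$. Using $2AB\le\frac23A^2+\frac32B^2$, we conclude that
\begin{equation}\label{eq:S1}
S_1\le\ell\Big(A^2+2AB+\frac{3\tau}{2\lambda}B^2\Big)\le\ell\Big(\frac53A^2+\frac3{2\lambda}B^2\Big)\le\frac{5\delta^2}{12}A^2+\frac{3\delta}{16}B^2 .
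\end{equation}
To bound $S_2$, note that $\ip{g^k}{b^k}\le\epsilon_k$ by Lemma~\ref{le:proj}(i). Also, \eqref{eq:P1} with $k=M$ and $z=x^M+u^M/\lambda$ implies
$-\ip{f^M}{u^M/\lambda}\le-\ip{f^M}{a^M}+\ip{a^M}{u^M}/\lambda+\epsilon_M$.
Since $\|u^M\|\le B$,
\begin{equation}\label{eq:S2}
S_2\le|\ip{f^M}{a^M}|+\|a^M\|B/\lambda+\tfrac32\sum\epsilon_k .
\end{equation}

\emph{Conclusion.} Put $c_1:=\frac14(3+\delta-\frac53\delta^2)$ and $c_2:=\frac14(3-\frac34\delta+\delta^2)$. Both lie in $(0,1)$. By \eqref{eq:split}--\eqref{eq:S2},
\[
\sum E_k\le-(c_1-\mu)A^2-\Big(c_2-\frac9{16\mu}\Big)B^2+|\ip{f^M}{a^M}|+\frac{\|a^M\|B}\lambda+3\sum\epsilon_k .
\]
For $0<\delta\le\frac14$,
\[
16c_1c_2=9+\tfrac\delta4(3-11\delta)+\delta^3\big(\tfrac94-\tfrac53\delta\big)>9 .
\]
We may therefore fix $\mu$ with $9/(16c_2)<\mu<c_1$. Let $2c>0$ be the smaller of $c_1-\mu$ and $c_2-9/(16\mu)$. Then \eqref{eq:sumE} follows from $\|a^M\|B/\lambda\le cB^2+K\|a^M\|^2$, where $K:=1/(4c\lambda^2)$.
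\end{proof}

We can now prove the main convergence result.

\begin{theorem}\label{th:main}
Assume {\rm(A1)} and {\rm(A2)}, and let $\gamma$ and $\alpha$ satisfy \eqref{eq:new}. Then every sequence $(x^k)$ generated by Algorithm~\ref{alg:const} converges to a solution of VIP$(F,\C)$, and $\sum_k d_k<+\infty$.
\end{theorem}
\begin{proof}
In terms of $\delta=1-4\gamma$,
\[
\ell_0(\gamma)-\frac{\delta^2}4=\sqrt{\frac{\delta(1+\delta)}2}-\frac{1-\delta}2-\frac{\delta^2}4 .
\]
This function is concave in $\delta$. It equals $(\sqrt{10}-3)/8-1/64>0$ at $\delta=\frac14$ and $\frac34$ at $\delta=1$, so it is positive on $[\frac14,1]$. Hence \eqref{eq:new} implies the hypothesis of Lemma~\ref{le:one} or that of Lemma~\ref{le:multi}. In both cases \eqref{eq:sumE} holds for some $c,K>0$. Summing \eqref{eq:basic}, we obtain for all $z\in\C$ and $M\le N$
\begin{equation}\label{eq:master}
\tfrac12\|x^{N+1}-z\|^2+\sum_{k=M}^N\ip{g^k}{y^k-z}+c\sum_{k=M}^Nd_k\le\tfrac12\|x^M-z\|^2+R_M+4\sum_{k=M}^\infty\epsilon_k .
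\end{equation}
For $z\in\C^*$ the first sum is nonnegative by (A1). Taking $M=1$ shows that $(x^k)$ is bounded and that $\sum_kd_k<+\infty$. In particular $a^k\to0$, and $R_k\to0$ because $(f^k)$ is bounded.

Let $x^{k_j}\to\bar x\in\C$. Passing to the limit in \eqref{eq:P1} gives $\ip{F(\bar x)}{z-\bar x}\ge0$ for all $z\in\C$, so $\bar x\in\C^*$. Now \eqref{eq:master} with $z=\bar x$ and $M=k_j$ yields
\[
\limsup_{N\to\infty}\tfrac12\|x^N-\bar x\|^2\le\tfrac12\|x^{k_j}-\bar x\|^2+R_{k_j}+4\sum_{k\ge k_j}\epsilon_k .
\]
The right-hand side tends to zero as $j\to\infty$, so $x^k\to\bar x$.
\end{proof}

A fixed tolerance also preserves the orders of three classical rates of the exact method; see \cite{Nem} for the ergodic rate and \cite{Tseng} for the linear rate. Let $r(x):=\|x-\PJ_\C(x-\alpha F(x))\|$ be the natural residual.

\begin{corollary}\label{cor:rates}
Under the hypotheses of Theorem~\ref{th:main}:
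\begin{enumerate}
\item[(i)] $\min_{k\le N}r(x^k)=o(N^{-1/2})$;
\item[(ii)] if $F$ is monotone on $\C$ and $\C$ is bounded, then $\bar y^N:=\frac1N\sum_{k=1}^Ny^k$ satisfies $\sup_{z\in\C}\ip{F(z)}{\bar y^N-z}=O(1/N)$;
\item[(iii)] if $\epsilon_k\equiv0$ and $\operatorname{dist}(x,\C^*)\le\chi\,r(x)$ for some $\chi>0$ and all $x\in\C$ near the limit, then $(x^k)$ converges $R$-linearly.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma~\ref{le:proj}(iii) gives $r(x^k)^2\le2(1+\gamma)\|a^k\|^2+2\epsilon_k$, which is summable. This proves (i). Item (ii) follows from \eqref{eq:master} with $M=1$, since $\ip{g^k}{y^k-z}\ge\alpha\ip{F(z)}{y^k-z}$.

For (iii), use Lemma~\ref{le:proj}(i), then \eqref{eq:P2} with $k=M-1$ and $z=y^M$, and (A2), to get
\[
0\le-\ip{f^M}{a^M}\le\ip{b^{M-1}}{a^M}+\gamma\|b^{M-1}\|^2+\ell\|b^{M-1}-a^{M-1}\|\|a^M\| .
\]
Thus $R_M=O(d_{M-1}+d_M)$. The error bound gives $\operatorname{dist}(x^M,\C^*)^2=O(d_M)$. Put $T_M:=\sum_{k\ge M}d_k$, and in \eqref{eq:master} let $z$ be a solution nearest to $x^M$. For some $K'>0$ and all large $M$ we find $T_{M+1}\le T_M\le K'(T_{M-1}-T_{M+1})$. Hence $T_M$ decays geometrically, and so does $\|x^{k+1}-x^k\|\le\sqrt{T_k}$.
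\end{proof}

\section{The inexact method with line search}\label{sec:ls}

In this section only (A1) is assumed. The following is \cite[Algorithm 2]{DFU}, without its restriction on the tolerance.

\begin{algo}\label{alg:ls}
Choose $\sigma,\rho,\theta\in(0,1)$, numbers $0<\hat\beta\le\beta_k\le\bar\beta$, $\gamma\in[0,1)$ and $x^1\in\C$. For $k=1,2,\dots$:
\begin{enumerate}
\item Take $y^k\in\PJ^\gamma_\C(x^k,\,x^k-\beta_kF(x^k))$ and put $a^k:=y^k-x^k$. Stop if $a^k=0$.
\item Let $t_k$ be the largest $t\in\{\sigma\theta,\sigma\theta^2,\dots\}$ with $\ip{F(x^k+ta^k)}{a^k}\le\rho\ip{F(x^k)}{a^k}$, and put $z^k:=x^k+t_ka^k$.
\item Take $x^{k+1}\in\PJ_\C^\gamma(x^k,\,x^k+q^k)$, where
$q^k:=\ip{F(z^k)}{z^k-x^k}\,F(z^k)/\|F(z^k)\|^2$.
\end{enumerate}
\end{algo}

If $a^k=0$, then $x^k\in\C^*$ by \eqref{eq:proj}. Otherwise Lemma~\ref{le:proj}(i) gives
\begin{equation}\label{eq:descent}
\ip{F(x^k)}{a^k}\le-\frac{1-\gamma}{\bar\beta}\|a^k\|^2<0 .
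\end{equation}
So the search ends by continuity, $F(z^k)\ne0$, and $q^k$ is a negative multiple of $F(z^k)$.

\subsection{Convergence analysis}

The new point in the next theorem is the proof that $q^k\to0$. The last paragraph of the proof follows \cite{IS,DFU}.

\begin{theorem}\label{th:ls}
Assume {\rm(A1)} and $\gamma\le1-1/\sqrt2$. Then Algorithm~\ref{alg:ls} stops at a solution or generates a sequence that converges to a solution.
\end{theorem}
\begin{proof}
Suppose that the sequence is infinite. By Remark~\ref{rem:proj} we may take $\gamma=1-\kappa$ with $\kappa:=1/\sqrt2$. Fix $x^*\in\C^*$, and put $w^k:=x^*-x^k$ and $b^k:=x^{k+1}-x^k$. By (A1) we have $\ip{q^k}{x^*-z^k}\ge0$, and by definition $\ip{q^k}{z^k-x^k}=\|q^k\|^2$. Hence
\begin{equation}\label{eq:sep}
\ip{q^k}{w^k}\ge\|q^k\|^2 .
\end{equation}
Testing the second projection at $x^*$ gives $\ip{q^k-b^k}{w^k-b^k}\le\gamma\|b^k\|^2$. With \eqref{eq:sep}, this implies $\ip{b^k}{w^k}\ge\|q^k\|^2-\ip{q^k}{b^k}+\kappa\|b^k\|^2$. Since $w^{k+1}=w^k-b^k$ and $2\kappa^2=1$,
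\begin{align*}
\|w^k\|^2-\|w^{k+1}\|^2&\ge2\|q^k\|^2-2\ip{q^k}{b^k}+(2\kappa-1)\|b^k\|^2\\
&=2\|q^k-\kappa b^k\|^2+(4\kappa-2)\ip{q^k-\kappa b^k}{b^k}\ \ge\ 2\|q^k-\kappa b^k\|^2 ,
\end{align*}
where the last step is Lemma~\ref{le:proj}(i). Thus $\|x^k-x^*\|$ is nonincreasing for every $x^*\in\C^*$. Moreover $q^k-\kappa b^k\to0$ and $2\ip{b^k}{w^k}-\|b^k\|^2=\|w^k\|^2-\|w^{k+1}\|^2\to0$. All these vectors are bounded, so \eqref{eq:sep} gives
\[
\|q^k\|^2\le\kappa\ip{b^k}{w^k}+o(1)=\tfrac\kappa2\|b^k\|^2+o(1)=\kappa\|q^k\|^2+o(1).
\]
As $\kappa<1$, we conclude that $q^k\to0$.

By Lemma~\ref{le:proj}(ii) and continuity, $(a^k)$ and $(F(z^k))$ are bounded. Step 2 and \eqref{eq:descent} give $\|q^k\|\|F(z^k)\|\ge\rho\kappa t_k\|a^k\|^2/\bar\beta$, so $t_k\|a^k\|^2\to0$. Take a subsequence along which $x^k\to\bar x$ and $a^k\to\bar a$. If $\bar a\ne0$, then $t_k\to0$ along it, so eventually the trial value $t_k/\theta$ was rejected. In the limit this gives $(1-\rho)\ip{F(\bar x)}{\bar a}\ge0$, contrary to \eqref{eq:descent}. Hence $\bar a=0$. Dividing the inequality that defines $y^k$ by $\beta_k$ and passing to the limit, we get $\bar x\in\C^*$. Since $\|x^k-\bar x\|$ is then nonincreasing, $x^k\to\bar x$.
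\end{proof}

\section{Sharpness results}\label{sec:sharp}

We now construct periodic orbits. In all of them $\epsilon_k\equiv0$ and $x^k\ne y^k\ne x^{k+1}\ne x^k$, so the iterates do not converge and the stopping tests of \cite{DFU} are never met. Algorithm~\ref{alg:const} depends only on $\alpha F$, so we build its examples with $\alpha=1$. We identify $\mathbb C^m$ with $\R^{2m}$, equipped with the real inner product.

\subsection{Constant step size}

Let $\ell^*(\gamma)$ be the supremum of the $\ell\ge0$ with the following property: for every problem satisfying (A1) and (A2), in any dimension, and every $\alpha$ with $0<\alpha L\le\ell$, all sequences generated by Algorithm~\ref{alg:const} with $\epsilon_k\equiv0$ converge. By Remark~\ref{rem:proj}, $\ell^*$ is nonincreasing. The next lemma reduces upper bounds on $\ell^*$ to scalar inequalities.

\begin{lemma}\label{le:cycle}
Let $\gamma,\ell>0$, $s\in(0,1)$, $t:=1-s$ and $|\xi|\le\ell/2$. Put
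\[
\mu:=\ell t+\xi,\qquad\nu:=1-(1+\ell)s-\xi,\qquad c:=\gamma s^2-\tfrac\ell2t^2-\xi t,
\]
and write $h_\eta(r):=\eta r-\frac\ell2r^2$. Suppose that, for all $j\in\mathbb Z$,
\begin{equation}\label{eq:scalar}
h_\mu(j)\le\gamma s^2,\qquad h_\nu(j)\le\gamma,\qquad h_\nu(j+t)-c\le\gamma,
\end{equation}
and that
\begin{equation}\label{eq:gain}
\gamma s^2+(1+\ell)st\ge\tfrac12-\gamma .
\end{equation}
Then for all $\gamma'>\gamma$ and $\ell'>\ell$ there are a polytope $\C\subset\R^3$ and an operator satisfying {\rm(A1)} and {\rm(A2)} with $L=\ell'$ for which Algorithm~\ref{alg:const}, with $\alpha=1$ and tolerance $\gamma'$, has a nonconstant periodic orbit. In particular, $\ell^*(\gamma')\le\ell$.
\end{lemma}
\begin{proof}
\emph{Step 1: an orbit in the plane.} Put $\phi:=s+\ell+\xi$. For a large integer $N$, let $R:=N/(2\pi)$ and define in $\mathbb C$
\[
p^j:=Re^{\ii j/R},\qquad q^j:=\sqrt{R^2-2c/\ell}\;e^{\ii(j+s)/R},\qquad G(z):=-(\ell+\ii\phi/R)z .
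\]
Let $V$ be the finite set of all $p^j$ and $q^j$. We claim that, for $N$ large and all $z\in V$,
\begin{align}
\ip{p^0-G(p^0)-q^0}{z-q^0}&<\gamma'|q^0-p^0|^2,\label{eq:c1}\\
\ip{p^0-G(q^0)-p^1}{z-p^1}&<\gamma'|p^1-p^0|^2,\label{eq:c2}\\
\ip{-G(q^0)}{p^1-q^0}&>(\tfrac12-\gamma')|p^1-p^0|^2.\label{eq:c3}
\end{align}
For fixed $j$ and $N\to\infty$ we have $p^j-p^0\to\ii j$ and $q^j-p^0\to\ii(j+s)$. So the right-hand sides tend to $\gamma's^2$, $\gamma'$ and $\frac12-\gamma'$. The first arguments of the three inner products are $\ell q^0+r_1$, $\ell p^1+r_2$ and $\ell q^0+r_3$, where
\begin{gather*}
r_1=(1+\ell)(p^0-q^0)+\ii\phi p^0/R\to\ii\mu,\\
r_2=p^0-p^1+\ell(q^0-p^1)+\ii\phi q^0/R\to-\ii\nu,\qquad r_3=\ii\phi q^0/R\to\ii\phi .
\end{gather*}
We evaluate them by the identity
\[
\ip{\ell w+r}{z-w}=\tfrac\ell2(|z|^2-|w|^2)+\ip r{z-w}-\tfrac\ell2|z-w|^2 .
\]
For $z,w\in V$, the first term on the right is $0$ or $\pm c$. Hence the left-hand sides of \eqref{eq:c1} and \eqref{eq:c2} are negative once $|z-p^0|$ exceeds a constant independent of $N$. Since $|p^j-p^0|\ge2|j|/\pi$ for $|j|\le N/2$, and $|q^j-p^j|\to s$, only a fixed finite set of indices remains. It is therefore enough to compare limits.

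For $z=p^{j+1}$, the left-hand side of \eqref{eq:c1} tends to
\[
c+h_\mu(j+t)=\gamma s^2+\xi j-\tfrac\ell2j^2\le\gamma s^2,
\]
and for $z=q^j$ it tends to $h_\mu(j)$. The left-hand side of \eqref{eq:c2} tends to $h_\nu(j)$ for $z=p^{1-j}$, and to $h_\nu(j+t)-c$ for $z=q^{-j}$. The left-hand side of \eqref{eq:c3} tends to $c+h_\phi(t)=\gamma s^2+(1+\ell)st$. The claim now follows from \eqref{eq:scalar}, \eqref{eq:gain} and $\gamma'>\gamma$. Fix such an $N$, so large that also $|\ell+\ii\phi/R|<\ell'$.

\emph{Step 2: lifting.} Put $\eta:=\ell R^2-\ip{p^0-G(p^0)-q^0}{q^0}$. For large $H$ define in $\mathbb C\times\R$
\[
x^k:=(p^k,H),\qquad y^k:=(q^k,H-\eta/H),\qquad\C:=\operatorname{conv}\big(\{0\}\cup\{x^k,y^k:k\in\mathbb Z\}\big).
\]
Set $F(0):=0$ and
\[
F(z,\zeta):=\Big(G(z),\ \frac{\ell|z|^2}\zeta+\frac\zeta{H^3}\Big)\qquad\text{for }(z,\zeta)\in\C\setminus\{0\},
\]
and extend $F$ to $\R^3$ by composing with $\PJ_\C$. On the convex set $\C\setminus\{0\}$ we have $\zeta>0$ and $|z|/\zeta=O(1/H)$. So the last component of $F$ has gradient $O(1/H)$ there, and it is continuous at $0$. Thus (A2) holds with $L=\ell'$ for large $H$. Since $\ip{F(z,\zeta)}{(z,\zeta)}=\zeta^2/H^3$, Lemma~\ref{le:zero} gives (A1).

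The construction is invariant under rotation by $2\pi/N$ about the vertical axis, so we need only check the two projections for $k=0$. At the test points $x^j$ and $y^j$, both sides of the required inequalities differ from those of \eqref{eq:c1} and \eqref{eq:c2} by $O(H^{-2})$. At the test point $0$, as $H\to\infty$,
\[
\ip{x^0-F(x^0)-y^0}{-y^0}\to-\ip{p^0-G(p^0)-q^0}{q^0}+\ell R^2-\eta=0<\gamma'|q^0-p^0|^2,
\]
and, because $\|x^1\|=\|x^0\|$,
\begin{align*}
\ip{x^0-F(y^0)-x^1}{-x^1}&=\tfrac12\|x^1-x^0\|^2+\ip{F(y^0)}{y^0}+\ip{F(y^0)}{x^1-y^0}\\
&\to\tfrac12|p^1-p^0|^2+\ip{G(q^0)}{p^1-q^0}<\gamma'|p^1-p^0|^2
\end{align*}
by \eqref{eq:c3}. By Remark~\ref{rem:proj}, $(x^k,y^k)$ is an orbit of Algorithm~\ref{alg:const} when $H$ is large.
\end{proof}

Two choices of the parameters now give the converse of Theorem~\ref{th:main}.

\begin{theorem}\label{th:sharp}
The critical value $\ell^*$ satisfies:
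\begin{enumerate}
\item[(i)] $\ell^*(\gamma)=\sqrt{(1-2\gamma)(1-4\gamma)}-2\gamma$ for $0<\gamma\le3/20$;
\item[(ii)] $\frac14(1-4\gamma)^2\le\ell^*(\gamma)\le2(1-4\gamma)^2$ for $3/20\le\gamma<1/4$;
\item[(iii)] $\ell^*(\gamma)=0$ for $\gamma\ge1/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem~\ref{th:main}.

(i) Let $0<\gamma\le3/20$, and take $\ell:=\ell_0(\gamma)$, $s:=(1-2\gamma)/(1+\ell)$ and $\xi:=\gamma/4$. Since $\ell_0$ is decreasing and $\ell_0(3/20)=\sqrt{0.28}-0.3\in(0.225,0.23)$, we have $\ell\ge3\gamma/2$. In particular $|\xi|\le\ell/2$. The definition of $\ell_0$ gives $(1+\ell)^2=2(1-2\gamma)(1+\ell-\gamma)$, that is, $(1+\ell-\gamma)s=(1+\ell)/2$. Hence $s\ge\frac12\ge t$, and
\[
\gamma s^2+(1+\ell)st=(1+\ell)s-(1+\ell-\gamma)s^2=\tfrac12(1+\ell)s=\tfrac12-\gamma ,
\]
which proves \eqref{eq:gain}.

We turn to \eqref{eq:scalar}. Here $0<\mu\le\ell/2+\gamma/4$ and $\nu=7\gamma/4$. Thus $h_\mu(j)\le0$ for $j\le0$, while for $j\ge1$
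\[
h_\mu(j)\le\tfrac\gamma4+(j-1)\big(\tfrac\gamma4-\tfrac{\ell j}2\big)\le\tfrac\gamma4\le\gamma s^2 .
\]
Next, $h_\nu(j)\le\frac\gamma4(7j-3j^2)=\gamma-\frac\gamma4(j-1)(3j-4)\le\gamma$ for every integer $j$. Finally,
\[
h_\nu(j+t)-c=h_\nu(j)-\ell tj+\gamma(2t-s^2).
\]
For $j\le0$ this is at most $\frac\ell2(|j|-j^2)+2t\gamma\le\gamma$. For $j\ge1$ it is at most $\gamma+\gamma(t/2-s^2)\le\gamma$. By Lemma~\ref{le:cycle}, $\ell^*(\gamma')\le\ell_0(\gamma)$ whenever $0<\gamma<\gamma'\le3/20$. Letting $\gamma\uparrow\gamma'$ proves (i).

(ii) Let $\delta:=1-4\gamma$. If $7/20\le\delta\le2/5$, then $\ell^*(\gamma)\le\ell^*(3/20)<0.23<2\delta^2$. For $0<\delta\le7/20$, take $\ell:=2\delta^2$, $t:=\delta+\delta^2/2$ and $\xi:=0$. Then $t<5/12$ and $s>7/12$. Since $0<\mu\le\ell/2$, we have $h_\mu(j)\le0$ for all integers $j$. Moreover $0<\nu=t-\ell s\le\delta(1-\frac23\delta)$, so
\[
\nu^2\le\delta^2(1-\delta)=2\gamma\ell ,
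\]
and $h_\nu\le\nu^2/(2\ell)\le\gamma$ on $\R$. Also $c=\gamma s^2-\delta^2t^2\ge0$, because $\gamma\ge13/80>\delta^2$. This proves \eqref{eq:scalar}. Substituting $\gamma=(1-\delta)/4$ and $s=1-t$, we get
\[
\gamma s^2+st-(\tfrac12-\gamma)=-\frac\delta2+\frac{1+\delta}2t-\frac{3+\delta}4t^2=-\frac{3+\delta}4(t^2-\delta^2)\ge-\delta^2t\ge-\ell st ,
\]
which is \eqref{eq:gain}. Lemma~\ref{le:cycle} gives $\ell^*(\gamma')\le2(1-4\gamma)^2$ for all $\gamma'>\gamma$. Letting $\gamma\uparrow\gamma'$ completes (ii), and letting $\gamma\uparrow1/4$ gives (iii).
\end{proof}

\subsection{Monotone operators}

The operators in Lemma~\ref{le:cycle} are not monotone. However, monotonicity does not raise the threshold $1/4$.

\begin{proposition}\label{pr:mono}
Let $\gamma>1/4$ and $\ell>0$. There are a polytope $\C$ and an affine operator $F$, whose linear part is skew-symmetric with norm at most $\ell$, for which Algorithm~\ref{alg:const} with $\alpha=1$ has a nonconstant periodic orbit.
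\end{proposition}
\begin{proof}
Fix $m$ with $\gamma_m:=\frac14(1+\frac1m)<\gamma$. For large $N$ let $\omega:=2\pi/N$, and define on $\mathbb C^m$
\[
S:=\operatorname{diag}(e^{\ii\omega},\dots,e^{\ii m\omega}),\qquad J:=\tfrac12(S^{-1}-S),\qquad\Delta:=2I-S-S^{-1}.
\]
As real operators, $J^T=-J$, $\Delta=(S-I)^T(S-I)$ and $J^2=\frac14\Delta^2-\Delta$. Also $\|J\|=O(N^{-1})$ and $\|\Delta\|=O(N^{-2})$. Choose $p^0$ so that the $j$th coordinate of $(S-I)p^0$ has squared modulus $\frac2m(1-\frac j{m+1})$. With indices modulo $N$, put $p^k:=S^kp^0$ and $u^k:=\Delta p^k$. Then $\|p^{k+1}-p^k\|=1$, $\|p^k\|=O(N)$ and $\|u^k\|=O(N^{-1})$. Since the Fej\'er kernel is nonnegative,
\begin{equation}\label{eq:fejer}
-\frac1m\le\ip{u^k}{p^l}=\frac2m\sum_{j=1}^m\Big(1-\frac j{m+1}\Big)\cos\big(j(k-l)\omega\big)\le1 .
\end{equation}
Let $q^k:=p^k-Jp^k=p^{k+1}+\frac12u^k$. Then
\[
p^k-Jq^k-p^{k+1}=\tfrac12u^k+J^2p^k=-\tfrac12u^k+O(N^{-3}).
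\]
Let $\tau:=N^{-1/4}$, and define $U:\R^N\to\mathbb C^m$ by $Ue_k:=u^k$. On $\mathbb C^m\times\R^N$ set
\[
F(p,w):=\Big(Jp-\frac{Uw}{4\tau},\ \frac{U^Tp+\mathbf 1/m}{4\tau}\Big),\qquad x^k:=(p^k,0),\qquad y^k:=(q^k,\tau e_k),
\]
and let $\C$ be the convex hull of all $x^k$ and $y^k$. The linear part of $F$ is skew-symmetric. Its norm is $O(N^{-1/4})$, because $\|U\|=O(N^{-1/2})$. We have
\begin{align*}
x^k-F(x^k)-y^k&=\Big(0,\ -\frac{U^Tp^k+\mathbf 1/m}{4\tau}-\tau e_k\Big),\\
x^k-F(y^k)-x^{k+1}&=\Big(-\frac{u^k}4+O(N^{-3}),\ -\frac{U^Tq^k+\mathbf 1/m}{4\tau}\Big).
\end{align*}
Let $z$ be any $x^j$ or $y^j$. By \eqref{eq:fejer}, the second block of the first vector is nonpositive, while the second block of $z$ is nonnegative. So the inner product of the first vector with $z-y^k$ is at most $\gamma_m+\tau^2$.

Now pair the second vector with $z-x^{k+1}$. The first block of $z$ is $p^l+O(N^{-1})$ for some $l$, so by \eqref{eq:fejer} the first blocks contribute at most $\gamma_m+O(N^{-2})$. The second blocks contribute $0$ or $-\frac14(\ip{u^j}{q^k}+\frac1m)$, which is at most $O(N^{-2})$. These estimates are uniform in $j$ and $k$. Since $\|x^{k+1}-x^k\|=1$ and $\|y^k-x^k\|\to1$, both projections meet the tolerance $\gamma$ for large $N$.
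\end{proof}

\subsection{Line search}

Finally, no choice of the line search parameters improves the constant in Theorem~\ref{th:ls}.

\begin{theorem}\label{th:lssharp}
Let $1-1/\sqrt2<\gamma<1$, $\sigma,\rho,\theta\in(0,1)$ and $\beta>0$. There are a polytope $\C$ and a smooth operator satisfying {\rm(A1)} for which Algorithm~\ref{alg:ls} with $\beta_k\equiv\beta$ has a nonconstant periodic orbit.
\end{theorem}
\begin{proof}
Put $\kappa:=1/\sqrt2$ and $t:=\sigma\theta$. Choose $N$ so large that $\nu:=1-1/N$ satisfies
\begin{equation}\label{eq:N}
(1-\kappa)\nu+\frac1{tN}<\gamma\nu .
\end{equation}
Indices are taken modulo $N$. Let $S$ be the cyclic shift $e_k\mapsto e_{k+1}$ of $\R^N$, and let $b^k:=e_k-\mathbf 1/N$. Since $b^0\perp\mathbf 1$, there is $p^0$ with $(S-I)p^0=b^0$. The points $p^k:=S^kp^0$ have equal norms and $p^{k+1}-p^k=b^k$. Also $\|b^k\|^2=\nu$ and $\ip{b^k}{b^j}=-1/N$ for $j\ne k$. Hence
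\begin{equation}\label{eq:simplex}
\ip{b^k}{p^{k+1}}=-\ip{b^k}{p^k}=\frac\nu2,\qquad\ip{b^k}{p^{k+j}-p^k}=1-\frac jN\ge0\quad(1\le j\le N).
\end{equation}
Let $\eta:=\gamma\nu/2$. For large $H$ define in $\R^{N+1}$
\[
x^k:=(p^k,H),\qquad q^k:=(\kappa b^k,-\eta/H),\qquad z^k:=x^k+q^k,\qquad y^k:=x^k+q^k/t,
\]
and let $\C$ be the convex hull of $0$ and all $x^k$ and $y^k$. By \eqref{eq:simplex}, for large $H$,
\[
\ip{q^k}{x^k}<\ip{q^k}{z^k}=\tfrac12(1-\kappa-\gamma)\nu+\eta^2/H^2<0 .
\]
The $2N$ points $x^k$, $z^k$ are distinct. Indeed, the two families have different last coordinates, the $p^k$ are distinct by \eqref{eq:simplex}, and $p^k+\kappa b^k\ne p^j+\kappa b^j$ for $j\ne k$ because $\kappa$ is irrational, while $p^k-p^j$ and $b^k-b^j\neq0$ have rational entries.

For $P\in\{x^k,z^k\}$ put $F_P:=-q^k/(t\beta)$. Choose smooth functions $\chi_P$ with values in $[0,1]$, with $\chi_P(P)=1$, and with pairwise disjoint compact supports contained in $\{x:\ip{F_P}{x}>0\}$. Define
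\[
F(x):=x+\sum_P\chi_P(x)(F_P-x).
\]
Then $F(0)=0$ and $\ip{F(x)}{x}>0$ for $x\ne0$, so Lemma~\ref{le:zero} gives (A1).

We have $x^k-\beta F(x^k)=y^k\in\C$, so $y^k$ is an exact projection. The first trial point of the line search is $z^k$. It is accepted because $F(z^k)=F(x^k)$, and the vector computed in Step 3 is $q^k$. It remains to check that $x^{k+1}\in\PJ_\C^\gamma(x^k,z^k)$. Put $r:=z^k-x^{k+1}=(-(1-\kappa)b^k,-\eta/H)$. By \eqref{eq:simplex},
\begin{gather*}
\ip r{0-x^{k+1}}=\tfrac12(1-\kappa+\gamma)\nu,\qquad\ip r{x^j-x^{k+1}}\le(1-\kappa)\nu,\\
\ip r{y^j-x^{k+1}}\le(1-\kappa)\nu+\frac1t\Big(\frac1N+\frac{\eta^2}{H^2}\Big).
\end{gather*}
By \eqref{eq:N}, all three are smaller than $\gamma\nu=\gamma\|x^{k+1}-x^k\|^2$ for large $H$. Remark~\ref{rem:proj} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

The extragradient method with feasible inexact projections does not need summable tolerances. Its critical tolerance is $1/4$ with a constant step size and $1-1/\sqrt2$ with line search. The first value is not admissible, and the second is.

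Some questions remain. For $3/20<\gamma<1/4$ we have located the critical step size only within a factor of $8$. For monotone operators the critical tolerance is still $1/4$, but larger steps may be admissible below it. Lastly, our orbits exploit the freedom left by the error criterion \eqref{eq:proj}, so a particular inner solver, such as the Frank--Wolfe method, might tolerate more.

\end{document}
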